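# Counting the Solutions of Coherently Oriented Affine Generalized Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A coherently oriented normal map is a homeomorphism. For the $T$-map of Billups and Ferris, where $T$ is any polyhedral maximal monotone multifunction, coherent orientation guarantees only that $a\in Az+T(z)$ is solvable. We determine, for every matrix $A$, how many solutions it permits. If the symmetric part of $A$ has at most one negative eigenvalue, the solution is unique. Otherwise the number of solutions is unbounded as $T$ varies. In the latter case, if $T$ is restricted to subdifferentials of convex piecewise linear-quadratic functions, the answer depends on an angle $\theta(A)$: a coherently oriented $T$-map with $d\ge2$ sheets exists if and only if $(d+1)\theta(A)<\pi$. Uniqueness for all such $T$ thus holds exactly when $\theta(A)\ge\pi/3$. The upper bounds extend locally to metrically regular equations $a\in F(z)+T(z)$ with $F$ continuously differentiable and $T$ not necessarily polyhedral, provided that the resolvent of $T$ is directionally differentiable.

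## 1 Introduction

We study the number of solutions of the affine generalized equation

$$a\in Az+T(z), \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $a\in\mathbb R^n$, and $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone and polyhedral. Billups and Ferris [2] solve (1) by means of the resolvent $P_T:=(I+T)^{-1}$ and the piecewise affine *$T$-map*

$$A_T(x):=AP_T(x)+x-P_T(x). \tag{2}$$

The solutions of (1) correspond one-to-one to those of $A_T(x)=a$, through $z=P_T(x)$ and $x=z+a-Az$. Their path-following algorithm finds a solution whenever $A_T$ is *coherently oriented*, meaning that the determinants of its pieces are nonzero and of one sign.

When $T$ is the normal cone to a polyhedral convex set, $A_T$ is the normal map, and Robinson [16] proved that coherent orientation makes it a homeomorphism. The reason lies in the cells. Kuhn and Löwen [9] obtain the same conclusion on any subdivision in which at most four cells meet along each face of codimension two, and normal manifolds have this property [14]. General piecewise affine maps can be coherently oriented without being injective [18], and so can gradients of piecewise quadratic functions [8].

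Robinson's theorem underlies the equivalence of metric regularity and strong regularity for polyhedral variational inequalities [4]. This equivalence has since been extended to $C^2$-cone reducible sets [10], and studied for composite optimization [6]. For definable prox-regular subdifferentials, Ouyang and Milzarek [12] characterize it by the Euler characteristic of a set of directions of negative curvature. That setting includes (1) when $A$ is symmetric and $T$ is a subdifferential.

All of these results use the structure of the multifunction. In the framework of [2], however, $T$ is arbitrary, which suggests the opposite question. *For which matrices $A$ does Robinson's theorem hold for every $T$, and how many solutions can there be when it fails?* To our knowledge this has not been considered. We answer it for all polyhedral maximal monotone $T$, and also for the subdifferentials of convex piecewise linear-quadratic functions, the class that arises in [2, Section 6].

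The second answer depends on the skew part of $A$ in an unexpected way. Consider

$$A=\begin{bmatrix}-1&\kappa\\-\kappa&-1\end{bmatrix},\qquad \kappa\ge0,$$

and let $T$ range over the polyhedral subdifferentials for which $A_T$ is coherently oriented. The largest possible number of solutions of (1) is one for $\kappa\ge\sqrt3$, two for $1\le\kappa<\sqrt3$, and three for $\tan(\pi/5)\le\kappa<1$. It is unbounded for $\kappa=0$. The thresholds $\tan(\pi/k)$ are those of Asplund's characterization of $k$-cyclically monotone matrices [1], although our proofs do not use that result.

Section 2 reduces the count to the degree of a homogeneous map. Section 3 shows that uniqueness holds for all polyhedral maximal monotone $T$ exactly when the symmetric part of $A$ has at most one negative eigenvalue. Section 4 contains the main result, the exact count for subdifferentials in every dimension. Section 5 computes the angle that governs this count. Finally, Section 6 carries the upper bounds over to metrically regular nonlinear equations whose resolvents are directionally differentiable.

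We close with notation. A multifunction is identified with its graph. It is *conic* if the graph is a cone, and a *subdifferential* if it equals $\partial f$ for a closed proper convex function $f$. A maximal monotone multifunction is a subdifferential if and only if it is cyclically monotone, and $\partial f$ is polyhedral if and only if $f$ is piecewise linear-quadratic [17, Chapter 12]. By Minty's theorem [11], $x\mapsto(P_T(x),x-P_T(x))$ is a homeomorphism of $\mathbb R^n$ onto $T$.

*Homogeneous* means positively homogeneous of degree one, and $(u;p)$ is the column vector obtained by stacking $u$ and $p$. Throughout,

$$S:=\tfrac12(A+A^\top),\qquad K:=\tfrac12(A-A^\top),\qquad J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$

and $\operatorname{ind}(A)$ is the number of negative eigenvalues of $S$, counted with multiplicity.

## 2 The Degree of the $T$-map

Piecewise affine maps are understood to be continuous, with finitely many cells. Such a map of $\mathbb R^n$ into itself is coherently oriented if and only if it is open [18, Section 2.3].

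**Definition 2.1 (sheets, nondegeneracy)** *A map $G:\mathbb R^n\to\mathbb R^n$ has $d$ sheets if the largest cardinality of a set $G^{-1}(a)$ is $d$. A continuous homogeneous map is nondegenerate if its only zero is the origin.*

For coherently oriented maps and for nondegenerate maps, $\deg G$ denotes the Brouwer degree on large balls. Nondegeneracy and degree are preserved by homogeneous perturbations that are small on the unit sphere. We also use the fact that a continuous strongly monotone map is a homeomorphism of degree one.

**Lemma 2.2** *A coherently oriented piecewise affine map $G$ is onto and has $|\deg G|$ sheets. If it has one sheet, it is a homeomorphism.*

**Proof** The pieces are nonsingular, so $\|G(x)\|\to\infty$ as $\|x\|\to\infty$. Suppose $a$ lies outside the images of the cell boundaries. Then $\deg G$ is the sum of the signs of the determinants over $G^{-1}(a)$, so this set has $|\deg G|$ points. Such values $a$ are dense, and some of them are attained. Hence $\deg G\neq0$ and $G$ is onto. Since $G$ is open, $m$ preimages of one value give at least $m$ preimages of every nearby value, so $m\le|\deg G|$. A continuous open bijection is a homeomorphism. □

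**Lemma 2.3** *Let $C$ be nonsingular, $A':=C^\top AC$ and $T'(z):=C^\top T(Cz)$. Then $A_T$ is coherently oriented with $d$ sheets if and only if $A'_{T'}$ is.*

**Proof** Minty's homeomorphism identifies $A_T$ with the map $(z,y)\mapsto Az+y$ on $T$. The map $(z,y)\mapsto(C^{-1}z,C^\top y)$ takes $T$ onto $T'$, and $A'C^{-1}z+C^\top y=C^\top(Az+y)$. Openness and the number of sheets are therefore the same for both $T$-maps. □

The next three lemmas replace $T$ by a homogeneous single-valued map. Only Lemma 2.5 requires $T$ to be polyhedral.

**Lemma 2.4** *Let $T$ be maximal monotone and $\bar x\in\mathbb R^n$. Suppose that*

$$P^0(w):=\lim\frac{P_T(\bar x+sw)-P_T(\bar x)}{s}$$

*exists for every $w$, the limit being taken as $s\downarrow0$ or as $s\to\infty$. Then the convergence is uniform on bounded sets, and $P^0$ is the resolvent of a conic maximal monotone multifunction $T^0$. If $T$ is a subdifferential, so is $T^0$.*

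**Proof** Each quotient is the resolvent of a translated and scaled copy of $T$. The quotients are thus nonexpansive, which gives the uniformity. The inequalities defining monotonicity and cyclic monotonicity pass in the limit to $T^0:=\{(P^0(w),w-P^0(w))\mid w\in\mathbb R^n\}$. This multifunction is maximal because $I+T^0$ is onto, and conic because $P^0$ is homogeneous. □

**Lemma 2.5** *Let $T$ be polyhedral and maximal monotone, and let $A_T$ be coherently oriented. Then the limit in Lemma 2.4 exists for $\bar x=0$ and $s\to\infty$. The map $A_{T^0}$ is nondegenerate, and $\deg A_{T^0}=\deg A_T$.*

**Proof** For each $w$, one cell of $P_T$ contains $sw$ for all large $s$. Hence the limit exists, and $A_{T^0}(w)=Bw$, where $B$ is the nonsingular matrix of $A_T$ on that cell. The degrees agree because $A_T(s\,\cdot)/s\to A_{T^0}$ uniformly on the unit sphere. □

**Lemma 2.6** *Let $T$ be conic and maximal monotone, with $A_T$ nondegenerate. There is a homogeneous, Lipschitz, strongly monotone map $h$ such that $A+h$ is nondegenerate and $\deg(A+h)=\deg A_T$. If $T$ is a subdifferential, then $h$ is the gradient of the strongly convex function $g(x):=\frac12\langle x,h(x)\rangle$.*

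**Proof** For $0<\lambda<1$, the map $X:=\lambda I+(1-\lambda)P_T$ is a homogeneous homeomorphism of degree one. The Yosida approximation $T_\lambda:=(T^{-1}+\lambda I)^{-1}$ is monotone, Lipschitz and homogeneous, and $T_\lambda\circ X=I-P_T$. Put $h:=T_\lambda+\lambda I$. Then

$$(A+h)\circ X=(A+\lambda I)X+I-P_T,$$

which tends to $A_T$ uniformly on the unit sphere as $\lambda\downarrow0$. Any small $\lambda$ therefore serves. If $T=\partial f$, then $T_\lambda$ is the gradient of the Moreau envelope of $f$, and the formula for $g$ follows from homogeneity. □

Our examples will be built in the plane and extended by the following lemma.

**Lemma 2.7** *Let $A_{11}$ be the leading $2\times2$ block of $A$, and let $T_1$ be a polyhedral maximal monotone multifunction on $\mathbb R^2$. Define $T(u;p):=T_1(u)\times\mathbb R^{n-2}$ for $p=0$, and $T(u;p):=\emptyset$ otherwise. Then $T$ is polyhedral and maximal monotone, and it is a subdifferential if $T_1$ is. If $(A_{11})_{T_1}$ is coherently oriented with $d$ sheets, so is $A_T$.*

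**Proof** The multifunction $T$ is the product of $T_1$ and the normal cone to $\{0\}$. Its resolvent is $(u;p)\mapsto(P_{T_1}(u);0)$, so

$$A_T(u;p)=\big((A_{11})_{T_1}(u);\ p+A_{21}P_{T_1}(u)\big).\qquad\square$$

## 3 Arbitrary Monotone $T$

When $T$ is unrestricted, only the symmetric part of $A$ matters. We begin with a bound on the degree.

**Lemma 3.1** *Let $\operatorname{ind}(A)\le1$. If $T$ is conic and maximal monotone and $A_T$ is nondegenerate, then $|\deg A_T|\le1$.*

**Proof** Take $h$ from Lemma 2.6, and write $A=M-bb^\top$ with $M+M^\top$ positive semidefinite. The map $\Psi:=M+h$ is a homeomorphism of degree one, and

$$(A+h)\circ\Psi^{-1}(y)=y-\psi(y)b,\qquad \psi(y):=\langle b,\Psi^{-1}(y)\rangle .$$

Let $Q$ be the orthogonal projection onto the span of $b$, and consider

$$y\mapsto y-\psi\big((1-s)y+sQy\big)b,\qquad 0\le s\le1.$$

Any zero of this map satisfies $Qy=y$. It is therefore also a zero for $s=0$, and so $y=0$. For $s=1$ the map is the product of an identity map and a map in at most one variable. Its degree is thus $-1$, $0$ or $1$. □

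**Theorem 3.2** *If $\operatorname{ind}(A)\le1$, then $A_T$ is a homeomorphism for every polyhedral maximal monotone $T$ for which it is coherently oriented. If $\operatorname{ind}(A)\ge2$, then for every $d\ge1$ there is a polyhedral maximal monotone $T$ such that $A_T$ is coherently oriented with $d$ sheets.*

**Proof** The first assertion follows from Lemmas 2.2, 2.5 and 3.1.

For the second, Lemma 2.3 lets us assume that $A_{11}$ has a negative definite symmetric part. Cut the plane into $4d$ equal sectors. Let $\Phi$ be a continuous map that sends them linearly onto the four quadrants in cyclic order, so that $\Phi$ is open and has $d$ sheets. For small $\epsilon>0$, the map $T_1:=-A_{11}+\epsilon\Phi$ is continuous and strongly monotone. Hence $T_1$ is maximal monotone and $P_{T_1}$ is a homeomorphism. Since $(A_{11})_{T_1}=\epsilon\,\Phi\circ P_{T_1}$, Lemma 2.7 completes the proof. □

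## 4 Subdifferentials

The preceding construction used $T$ to cancel the skew part of $A$. A subdifferential cannot do this, and the following quantity measures the obstruction.

**Definition 4.1 (angle)** *A two-dimensional subspace $U$ is a negative plane if $S$ is negative definite on $U$. Choose a basis of $U$ with*

$$\langle u,Su\rangle=\langle v,Sv\rangle=-1,\qquad\langle u,Sv\rangle=0.$$

*The angle of $U$ is $\arctan|\langle u,Kv\rangle|$. For $\operatorname{ind}(A)\ge2$, let $\theta(A)\in[0,\pi/2)$ be the infimum of the angles of all negative planes.*

The angle of $U$ does not depend on the basis, and $\theta(C^\top AC)=\theta(A)$ for nonsingular $C$. If $\operatorname{ind}(A)\ge3$, then $\theta(A)=0$. Indeed, on a three-dimensional subspace where $S$ is negative definite, the skew form has a null vector, and every plane of that subspace through this vector has angle zero.

**Theorem 4.2** *Let $\operatorname{ind}(A)\ge2$ and $d\ge2$. There is a convex piecewise linear-quadratic function $f$ such that $A_{\partial f}$ is coherently oriented with $d$ sheets if and only if*

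$$(d+1)\,\theta(A)<\pi .$$

**Proof (Outline)** Sufficiency comes from a planar example built on a regular polygon (Lemma 4.3). For necessity, we put $A$ in a normal form (Lemma 4.4) and multiply its skew part by a parameter $t\ge1$. For large $t$ the degree is one (Lemma 4.5). As $t$ increases, the degree rises by one for each ray of zeros that is met (Lemmas 4.6 and 4.7). Convexity keeps these rays apart, so that there are fewer than $\pi/\theta(A)$ of them (Lemma 4.8). □

We now supply the details, starting with the example.

**Lemma 4.3** *Let $n=2$, $k\ge3$ and $A=-I+\kappa J$, where $0\le\kappa<\tan(\pi/k)$. Let $e_1,\dots,e_k$ be equally spaced unit vectors. Choose $c$ with $1+\kappa^2<c<1/\cos^2(\pi/k)$, and put*

$$f(u):=\frac c2\Big(\max_j\,\langle e_j,u\rangle\Big)^2 .$$

*Then $f$ is convex and piecewise linear-quadratic, and $A_{\partial f}$ is coherently oriented with $k-1$ sheets.*

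**Proof** The maximum is convex and nonnegative, so $f$ is convex. The graph of $\partial f$ consists of $2k$ pointed two-dimensional cones.

On the sector where $e_j$ attains the maximum, the gradient is $ce_je_j^\top u$. The corresponding matrix of $A_{\partial f}$ is $(A+ce_je_j^\top)(I+ce_je_j^\top)^{-1}$, whose determinant is

$$\frac{1+\kappa^2-c}{1+c}<0.$$

Next let $w$ be the unit vector bisecting $e_j$ and $e_{j+1}$, and put $c':=c\cos^2(\pi/k)<1$. For $s>0$, the set $\partial f(sw)$ is a segment through $c'sw$ orthogonal to $w$. On the corresponding cell, $A_{\partial f}$ fixes $Jw$ and maps $w$ to $(Aw+c'w)/(1+c')$. The determinant is

$$\frac{c'-1}{1+c'}<0.$$

Thus $A_{\partial f}$ is coherently oriented, and its degree is negative. Each of its $2k$ cells is mapped to a sector of angle less than $\pi$, so the degree exceeds $-k$. The map commutes with rotation through $2\pi/k$, so the degree is congruent to $1$ modulo $k$. The degree is therefore $1-k$. □

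We turn to the upper bound.

**Lemma 4.4** *Let $\operatorname{ind}(A)\ge2$ and $\theta(A)>0$. For every small $\epsilon>0$, the matrix $A+\epsilon I$ is congruent to one with symmetric and skew parts*

$$S=\begin{bmatrix}-I_2&0\\0&I\end{bmatrix},\qquad K=\begin{bmatrix}\kappa J&0\\0&K_1\end{bmatrix},\qquad\|K_1\|\le\kappa, \tag{3}$$

*where $\arctan\kappa=\theta(A+\epsilon I)\ge\theta(A)$.*

**Proof** Since $\operatorname{ind}(A)=2$, the matrix $S_\epsilon:=S+\epsilon I$ is nonsingular with exactly two negative eigenvalues when $\epsilon$ is small. Let $U$ be a negative plane for $S_\epsilon$. Take a Euclidean orthonormal basis $u,v$ of $U$, and let $N$ be the matrix of $-S_\epsilon$ in this basis. The plane $U$ is also negative for $S$, so

$$|\langle u,Kv\rangle|\ \ge\ \tan\theta(A)\,\sqrt{\det(N+\epsilon I)}\ \ge\ \tan\theta(A)\,\sqrt{\det N+\epsilon^2}.$$

The angle of $U$ for $A+\epsilon I$ has tangent $|\langle u,Kv\rangle|/\sqrt{\det N}$. This angle is at least $\theta(A)$. It tends to $\pi/2$ at the boundary of the set of negative planes, where $\det N\to0$. Some plane $U_0$ therefore minimizes it.

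Now let $u,v$ be a basis of $U_0$ as in Definition 4.1, taken for $S_\epsilon$, with $\kappa:=\langle u,Kv\rangle>0$. Let $V$ be the $S_\epsilon$-orthogonal complement of $U_0$. The form $S_\epsilon$ is positive definite on $V$, and we use it as the inner product there.

For a unit vector $p\in V$ and $|s|<1$, the plane spanned by $u+sp$ and $v$ has angle

$$\arctan\frac{|\kappa+s\langle p,Kv\rangle|}{\sqrt{1-s^2}}.$$

Minimality at $s=0$ gives $\langle p,Kv\rangle=0$. In the same way $\langle p,Ku\rangle=0$.

For orthonormal $p,q\in V$ and $0\le s<1$, the plane spanned by $u+sp$ and $v+sq$ is negative. Its angle is not zero, so $\kappa+s^2\langle p,Kq\rangle\ne0$. Hence $\langle p,Kq\rangle\ge-\kappa$. In the basis formed by $u$, $v$ and an orthonormal basis of $V$, we obtain (3). □

In Lemmas 4.5–4.8, $A=S+K$ has the form (3), with $\arctan\kappa=\theta(A)>0$. Writing $x=(u;p)$ with $u\in\mathbb R^2$, we have $\|Kx\|\ge\kappa\|u\|$. Consequently

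$$\langle x,Sx\rangle\le0\quad\Longrightarrow\quad\|Kx\|\ge\kappa\|x\|/\sqrt2 . \tag{4}$$

**Lemma 4.5** *Let $h$ be homogeneous, Lipschitz and monotone. For all large $t$, the map $S+tK+h$ is nondegenerate and has degree one.*

**Proof** Suppose that $Sx+tKx+sh(x)=0$ with $0\le s\le1$. Then $\langle x,Sx\rangle=-s\langle x,h(x)\rangle\le0$. By (4),

$$t\kappa\|x\|/\sqrt2\le\|Sx\|+\|h(x)\|,$$

which forces $x=0$ when $t$ is large. The degree is thus the sign of $\det(S+tK)=(1+t^2\kappa^2)\det(I+tK_1)$, which is positive. □

**Lemma 4.6** *Let $H$ be symmetric and positive definite, and put $B:=S+H$. Suppose that $(B+tK)x=0$, where $t>0$ and $\|x\|=1$. Then $Kx\ne0$ and*

$$\det\big(B+tK+tKxx^\top\big)>0 .$$

**Proof** We have $\langle x,Bx\rangle=0$, so $\langle x,Sx\rangle<0$, and (4) gives $Kx\neq0$. Note also that the bilinear forms of $B$ and $K$ cannot both vanish on a plane. On such a plane $S$ would agree with $-H$, giving a negative plane of angle zero.

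Let $q(s):=\det(B+sK)$, and complete $x$ to a positively oriented orthonormal basis $x,y_2,\dots,y_n$. Since $(B+sK)x=(s-t)Kx$,

$$q'(t)=\det\big[Kx,\ (B+tK)y_2,\ \dots,\ (B+tK)y_n\big]. \tag{5}$$

The determinant in the statement equals $tq'(t)$. By Lemma 4.5, $q(s)>0$ for large $s$. It is therefore enough to show that $t$ is the largest real root of $q$, and that it is simple.

Suppose that $(B+sK)y=0$ with $s>t$ and $y\neq0$. The vectors $x$ and $y$ are independent because $Kx\ne0$. Moreover, $\langle y,By\rangle=0$ and

$$\langle x,By\rangle+s\langle x,Ky\rangle=0,\qquad\langle x,By\rangle-t\langle x,Ky\rangle=0 .$$

Both forms then vanish on the span of $x$ and $y$, which is impossible.

Suppose next that $q'(t)=0$. By (5), and because $Kx\neq0$, there are a nonzero $y\perp x$ and a scalar $r$ with $(B+tK)y=rKx$. Taking the inner product with $x$ gives $\langle x,By\rangle+t\langle x,Ky\rangle=0$. As before, $\langle x,By\rangle-t\langle x,Ky\rangle=0$, so both terms are zero. Finally, $\langle y,By\rangle=r\langle y,Kx\rangle=0$. Again both forms vanish on a plane, a contradiction. □

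**Lemma 4.7** *Let $h=\nabla g$ be homogeneous and Lipschitz, with $g$ strongly convex, and let $A+h$ be nondegenerate. Only finitely many rays contain a point $x\neq0$ satisfying*

$$Sx+tKx+h(x)=0\quad\text{for some }t>1. \tag{6}$$

*If $m$ is their number, then $\deg(A+h)=1-m$.*

**Proof** Define

$$\Gamma(w):=Sw+\|w\|Kw+h(w).$$

On the sphere of radius $t$, this map coincides with $S+tK+h$. Its degree on the unit ball is thus $\deg(A+h)$. By Lemma 4.5, its zeros form a bounded set and its degree on large balls is one.

Any $x\neq0$ satisfying (6) has $\langle x,Sx\rangle<0$, hence $Kx\ne0$ by (4). So $t$ is determined by the ray of $x$, and the rays in question correspond one-to-one to the zeros of $\Gamma$ outside the unit ball.

Let $w=tx$ be such a zero, with $\|x\|=1$. Clarke's generalized Jacobian of $\Gamma$ at $w$ consists of the matrices

$$S+H+tK+tKxx^\top,$$

where $H$ belongs to the generalized Jacobian of $h$ at $w$. Each such $H$ is symmetric and positive definite. It also satisfies $Hw=h(w)$, because Euler's identity holds wherever $h$ is differentiable and is preserved by limits and convex combinations. Hence $(S+H+tK)x=0$, and Lemma 4.6 shows that all these matrices have positive determinant.

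By Clarke's inverse function theorem [3], $w$ is an isolated zero. Its local degree is one, since near $w$ the straight-line homotopy from $\Gamma$ to $w'\mapsto M(w'-w)$, for any $M$ in the generalized Jacobian, has no other zero. The zeros outside the unit ball form a compact set, so they are finite in number. Additivity of the degree gives $1=\deg(A+h)+m$. □

It remains to bound $m$. The proof below uses the dilation of Halmos [7] to turn a skew contraction into a rotation.

**Lemma 4.8** *In Lemma 4.7, $m\,\theta(A)<\pi$.*

**Proof** Suppose not. Then $m\ge3$, and $\alpha:=\pi/m\le\theta(A)$. Normalize $g(0)=0$, so that $2g(x)=\langle x,h(x)\rangle$. On the $i$th ray choose $x_i$ with $2g(x_i)=1$, and let $t_i>1$ be its parameter. By (6), $\langle x_i,Sx_i\rangle=-1$.

For $i\ne j$, strict convexity gives $\langle h(x_i),x_j-x_i\rangle<0$. By (6), this says that

$$-\langle x_i,Sx_j\rangle+t_i\langle x_i,Kx_j\rangle<1 .$$

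Interchanging $i$ and $j$ gives the same inequality with $-t_j$ in place of $t_i$. It follows that

$$-\langle x_i,Sx_j\rangle+t\langle x_i,Kx_j\rangle<1\qquad\text{for }|t|\le1,\ i\ne j. \tag{7}$$

Write $x_i=(\rho_i\cos\tau_i;\ \rho_i\sin\tau_i;\ p_i)$ with $\rho_i>0$, so that $\rho_i^2=1+\|p_i\|^2$. Number the points so that $0\le\tau_1\le\dots\le\tau_m<2\pi$. Read indices modulo $m$, except that $\tau_{m+1}:=\tau_1+2\pi$, and put $\Delta_i:=\tau_{i+1}-\tau_i$. Introduce the unit vectors $v_i$ and the skew contraction $L$ given by

$$v_i:=\frac{(1;p_i)}{\rho_i},\qquad L:=\begin{bmatrix}0&0\\0&-K_1/\kappa\end{bmatrix}.$$

For $0\le\beta\le\alpha$, take $j=i+1$ and $t=\tan\beta/\kappa$ in (7), and multiply by $\cos\beta/(\rho_i\rho_{i+1})$. The result is

$$\cos(\Delta_i-\beta)<\cos\beta\,\langle v_i,v_{i+1}\rangle+\sin\beta\,\langle v_i,Lv_{i+1}\rangle . \tag{8}$$

The matrix $D:=(I+L^2)^{1/2}$ is symmetric and commutes with $L$. Hence

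$$\hat L:=\begin{bmatrix}L&D\\-D&-L\end{bmatrix}$$

is skew and satisfies $\hat L^2=-I$. The matrices $E_\beta:=\cos\beta\,I+\sin\beta\,\hat L$ are therefore orthogonal, with $E_\beta E_\gamma=E_{\beta+\gamma}$ and $E_\pi=-I$. With $\hat v_i:=(v_i;0)$, inequality (8) becomes

$$\cos(\Delta_i-\beta)<\langle\hat v_i,E_\beta\hat v_{i+1}\rangle,\qquad0\le\beta\le\alpha . \tag{9}$$

The right side is at most one, so $\beta=\Delta_i$ is not allowed. Thus $\Delta_i>\alpha$ for every $i$. The positive numbers $\Delta_i-\alpha$ sum to $2\pi-m\alpha=\pi$. Taking $\beta=\alpha$ in (9), we conclude that the angle between $\hat v_i$ and $E_\alpha\hat v_{i+1}$ is less than $\Delta_i-\alpha$.

Now consider the unit vectors

$$\hat v_1,\quad E_\alpha\hat v_2,\quad E_{2\alpha}\hat v_3,\quad\dots,\quad E_{m\alpha}\hat v_1=-\hat v_1 .$$

The angles between consecutive terms sum to less than $\pi$, yet the first and last terms are antipodal. This contradicts the triangle inequality on the sphere. □

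Combining these lemmas gives a bound that requires neither polyhedrality nor coherent orientation.

**Theorem 4.9** *Let $\operatorname{ind}(A)\ge2$ and $\theta(A)>0$. If $T$ is a conic subdifferential and $A_T$ is nondegenerate, then*

$$0\le1-\deg A_T<\frac{\pi}{\theta(A)} .$$

**Proof** Take $h=\nabla g$ from Lemma 2.6. For small $\epsilon>0$, the map $A+\epsilon I+h$ is nondegenerate and has degree $\deg A_T$. Let $C$ be the matrix of the congruence in Lemma 4.4. Replacing this map $G$ by $C^\top G(C\,\cdot)$ preserves the degree and replaces $g$ by $g(C\,\cdot)$. Lemmas 4.7 and 4.8 now apply, and $\theta(A+\epsilon I)\ge\theta(A)$. □

**Proof of Theorem 4.2** Suppose that $(d+1)\theta(A)<\pi$. Some negative plane then has angle less than $\pi/(d+1)$. By Lemma 2.3 we may assume that $A_{11}=-I+\kappa J$, with $0\le\kappa<\tan(\pi/(d+1))$. Lemma 4.3, with $k=d+1$, and Lemma 2.7 provide the required function.

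Conversely, let $A_{\partial f}$ be coherently oriented with $d\ge2$ sheets. We may assume that $\theta(A)>0$. By Lemmas 2.2, 2.4 and 2.5, there is a conic subdifferential $T^0$ such that $A_{T^0}$ is nondegenerate and has degree $\pm d$. Theorem 4.9 excludes the degree $+d$. For the degree $-d$ it gives $(d+1)\theta(A)<\pi$. □

**Corollary 4.10** *The following are equivalent.*

1. *For every convex piecewise linear-quadratic $f$, coherent orientation of $A_{\partial f}$ implies that $A_{\partial f}$ is a homeomorphism.*
2. *Either $\operatorname{ind}(A)\le1$, or $\operatorname{ind}(A)=2$ and $\theta(A)\ge\pi/3$.*

*If $\operatorname{ind}(A)\ge2$ and $0<\theta(A)<\pi/3$, the largest number of solutions of (1), over all $a$ and all polyhedral subdifferentials $T$ with $A_T$ coherently oriented, is $\lceil\pi/\theta(A)\rceil-2$. If $\theta(A)=0$, this number is unbounded.*

## 5 Computing the Angle

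Only the case $\operatorname{ind}(A)=2$ needs attention. When $S$ is nonsingular, the infimum over planes reduces to a matrix inequality in one variable.

**Theorem 5.1** *Let $S$ be nonsingular, $\operatorname{ind}(A)=2$ and $\mu>0$. Then $\tan^2\theta(A)\ge\mu$ if and only if $\nu S+KS^{-1}K$ is positive semidefinite for some $\nu\ge\mu$.*

**Proof** Fix $u$ with $\langle u,Su\rangle=-1$, and let $W$ be its $S$-orthogonal complement. On $W$ the form $S$ is nonsingular and has exactly one negative eigenvalue. The vector $\xi:=S^{-1}Ku$ lies in $W$, and

$$\langle v,Ku\rangle=\langle v,S\xi\rangle,\qquad-\langle\xi,S\xi\rangle=\langle u,KS^{-1}Ku\rangle .$$

Consider the infimum of $\langle v,S\xi\rangle^2$ over $v\in W$ with $\langle v,Sv\rangle=-1$. If $\langle\xi,S\xi\rangle<0$, it equals $-\langle\xi,S\xi\rangle$ by the reversed Cauchy–Schwarz inequality. Otherwise it is zero.

Hence $\tan^2\theta(A)\ge\mu$ if and only if the quadratic form of $\mu S+KS^{-1}K$ is nonnegative wherever $\langle u,Su\rangle<0$. By continuity we may replace this set by $\langle u,Su\rangle\le0$. The S-lemma [13] states that a quadratic form is nonnegative there exactly when adding some nonnegative multiple of $S$ makes it positive semidefinite. □

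In this case, condition 2 of Corollary 4.10 asks that $\nu S+KS^{-1}K$ be positive semidefinite for some $\nu\ge3$.

As an example, let $A=\operatorname{diag}(-I_2+\kappa J,\ I+K_1)$, with $\kappa>0$ and $K_1$ skew. Then

$$\nu S+KS^{-1}K=\operatorname{diag}\big((\kappa^2-\nu)I_2,\ \nu I-K_1^\top K_1\big).$$

So $\theta(A)=\arctan\kappa$ if $\|K_1\|\le\kappa$, and $\theta(A)=0$ otherwise. For $\kappa\ge\sqrt3$, the largest number of solutions thus jumps from one to infinity as $\|K_1\|$ passes $\kappa$, although only the monotone block of $A$ has changed.

## 6 Nonlinear Generalized Equations

Lemma 3.1 and Theorem 4.9 also apply beyond the polyhedral setting. Consider

$$a\in F(z)+T(z) \tag{10}$$

near a solution $\bar z$ for $a=0$. The equation is *metrically regular* there if $(F+T)^{-1}$ has the Aubin property at $(0,\bar z)$. It is *strongly regular* if $(F+T)^{-1}$ has a single-valued Lipschitz localization at that point.

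**Theorem 6.1** *Let $F$ be continuously differentiable near $\bar z$, let $T$ be maximal monotone, and let (10) be metrically regular at $\bar z$. Put $A:=\nabla F(\bar z)$. Assume that $P_T$ is directionally differentiable at every point near $\bar x:=\bar z-F(\bar z)$.*

1. *If $\operatorname{ind}(A)\le1$, then (10) is strongly regular at $\bar z$.*
2. *If $T$ is a subdifferential, $\operatorname{ind}(A)=2$ and $\theta(A)>0$, then some neighborhood of $\bar z$ contains at most $\lceil\pi/\theta(A)\rceil-2$ solutions of (10) for all small $a$. In particular, (10) is strongly regular at $\bar z$ if $\theta(A)\ge\pi/3$.*

**Proof** Let $G(x):=F(P_T(x))+x-P_T(x)$. This map is Lipschitz and directionally differentiable near $\bar x$. The solutions of (10) near $\bar z$ correspond to the solutions of $G(x)=a$ near $\bar x$, through $x=z+a-F(z)$.

Metric regularity therefore provides $c>0$ with the following property. For $x$ near $\bar x$ and small $r$, the image under $G$ of the closed ball of radius $r$ about $x$ contains the ball of radius $cr$ about $G(x)$. By compactness, each directional derivative $\Phi:=G'(x;\cdot)$ has this property for all balls.

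We claim that $\Phi$ is nondegenerate; this fact goes back to Fusek [5]. Suppose that $\Phi(w)=0$ with $\|w\|=1$. For $r\le1/2$, every point within distance $r$ of $w$ has the form $(1+s)y$, where $|s|\le r$, $y-w\perp w$ and $\|y-w\|\le2r$. For such a point,

$$\Phi((1+s)y)=\Phi(y)+O(r^2).$$

The points $y$ fill a disc of dimension $n-1$, which can be covered by $O(r^{1-n})$ balls of radius $r^2$. The image under $\Phi$ of the ball of radius $r$ about $w$ thus has volume $O(r^{n+1})$. For small $r$ it cannot contain a ball of radius $cr$. This proves the claim.

Since $G(x+w)=G(x)+\Phi(w)+o(\|w\|)$, every $x$ near $\bar x$ is isolated in $G^{-1}(G(x))$. So $G$ is open and discrete on a ball about $\bar x$. By the theorem of Chernavskii and Väisälä [19], [15, Chapter I], the local degrees of such a map are nonzero and all have the same sign. For small $a$, the number of solutions of $G(x)=a$ near $\bar x$ is therefore at most $|\deg G'(\bar x;\cdot)|$.

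By Lemma 2.4, $G'(\bar x;\cdot)=A_{T^0}$ for a conic maximal monotone $T^0$, which is a subdifferential if $T$ is. Lemma 3.1 and Theorem 4.9 give the stated bounds. A metrically regular equation with at most one local solution is strongly regular. □

The differentiability assumption holds for every semialgebraic $T$, since the resolvent is then semialgebraic and Lipschitz. We do not know whether part 2 holds without it. The examples in Sections 3 and 4 are conic and metrically regular at the origin, so neither the conditions on $A$ nor the bound in Theorem 6.1 can be improved.
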